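# Listing All Locally Optimal Task Allocations, and Sampling at Any Temperature, under Random Execution Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of $n$ communicating tasks to a fixed number of processors. The communication costs $c_{tu}$ are given in advance, and the execution costs are independent random variables with densities at most $\varphi$. Suppose that $\varphi^2\sum c_{tu}^2\le k$, with $1\le k\le n$. We prove that the expected number of locally optimal assignments is at most $(2n/k)^{O(k)}$, and that the order of this exponent cannot be improved. A randomized algorithm lists all of them, with probability $1-\delta$, in time $(2n/k)^{O(k)}\delta^{-O(1)}$. Both results hold for arbitrary pairwise interactions, including nonsymmetric ones, where they concern the pure Nash equilibria of a polymatrix game. For symmetric interactions we then sample the Gibbs distribution and approximate the partition function, with error and failure probability $\varepsilon$, in time $(2n/k)^{O(k)}\varepsilon^{-O(1)}$. This bound does not depend on the temperature. Probabilities are taken over the execution costs and the choices of the algorithm, and time is counted in operations on real numbers.

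**Key Words and Phrases:** Local optima, partition function, polymatrix game, random-field Potts model, smoothed analysis, task allocation

## 1. *Introduction*

In the task allocation problem, tasks are placed on processors so as to minimize the sum of execution and communication costs. The problem is polynomial for two processors [17] and NP-hard for three [7]. Billionnet, Costa, and Sutter [5] solved large random instances by Lagrangean relaxation and branch-and-bound. They made the two kinds of cost comparable in total, expecting this to be the difficult case. It is natural to ask how many competing solutions such a balance creates, and whether they can all be found.

We answer this question under the following assumptions:

a) the number of processors is fixed;

b) the communication graph and its costs $c_{tu}$ are chosen first, and may be chosen by an adversary;

c) the execution costs are then drawn independently, from distributions with densities at most $\varphi$ that need not be known, as in smoothed analysis [3, 16].

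The answer is governed by $\varphi^2\sum c_{tu}^2$. When this quantity is bounded, the expected number of locally optimal assignments is polynomial, and with high probability all of them can be listed in polynomial time. The optimum is one entry of the list. Under the same condition, the Gibbs distribution can be approximately sampled in a time that is polynomial uniformly in the temperature. The condition holds for dense graphs with evenly spread communication costs and the balance of [5], even when the duality gap is large.

The closest earlier result on counting that we know is due to Bilu, Daniely, Linial, and Saks [6]. They show that a dense instance of maximum cut has polynomially many cuts in which every vertex is stable by a fixed factor $1+\varepsilon$. We require no margin of stability, and the tasks that are nearly indifferent are the main difficulty. The schemes for dense and almost sparse instances [2, 8] give approximate optima. The smoothed analysis of local search [1] perturbs the edge weights and finds one local optimum.

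The earlier guarantees on partition functions deteriorate as the inverse temperature $\beta$ grows. The mean-field method of [12] estimates the logarithm of the partition function, with an error that increases with $\beta$. The sampler of [13] is polynomial when all but a bounded number of eigenvalues of $\beta$ times the interaction matrix lie in an interval of length one. For random fields on graphs of bounded degree, [11] gives an approximation scheme when the field at most vertices exceeds the total interaction with their neighbors. Here the interactions may exceed the random terms by any constant factor, and $\beta$ may be any function of $n$.

Section 2 defines the problem. Section 3 describes a randomized procedure and bounds from below the probability that it returns a given local optimum. Section 4 deduces the counting and listing theorem and shows that the count is sharp. Section 5 estimates the partition function within a constant factor, and Section 6 gives the sampling algorithm and the approximation scheme.

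## 2. *Problem Definition and Modeling*

There are $n$ tasks and $m\ge2$ processors. An *assignment* is a family $x=(x_t)$ of standard basis vectors of $\mathbb R^m$, where $x_{tp}=1$ means that task $t$ runs on processor $p$. Let

- $q_t=(q_{t1},\dots,q_{tm})$ be the execution costs of task $t$;
- $M_{tu}$, for $t\ne u$, be the real $m\times m$ matrix whose entry $(p,p')$ is the cost to $t$ of running on $p$ while $u$ runs on $p'$;
- $c_{tu}=c_{ut}$ be the largest absolute value of an entry of $M_{tu}$ or $M_{ut}$, with $c_{tt}=0$.

The costs of the $m$ choices of task $t$ form the vector

$$h_t(x)=q_t+\sum_{u\ne t}M_{tu}x_u. \tag{2.1}$$

We also use (2.1) when the $x_u$ are arbitrary real vectors. An assignment $x$ is *stable* if every $x_t$ selects a smallest entry of $h_t(x)$. The *margin* $\mu_t(x)$ is the second smallest entry of $h_t(x)$ minus the smallest.

The instance is *symmetric* if $M_{ut}=M_{tu}^{\mathsf T}$ for all $t\neq u$. The stable assignments are then the local minima, for moves of one task, of

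$$F(x)=\sum_t q_t\cdot x_t+\sum_{t<u}x_t^{\mathsf T}M_{tu}x_u .$$

For $\beta>0$, the *partition function* and the *Gibbs distribution* are

$$Z=\sum_x e^{-\beta F(x)},\qquad \pi(x)=e^{-\beta F(x)}/Z .$$

Up to an additive constant, the problem of [5] is the minimization of $F$ with $M_{tu}=-c_{tu}\,\mathrm{Id}$. Without symmetry, the stable assignments are the pure Nash equilibria of a polymatrix game, and there may be none.

The following hypothesis is in force throughout.

**(H)** *The matrices $M_{tu}$ are fixed. The $q_{tp}$ are independent, and each has a density at most $\varphi$. The numbers $\varphi$ and $k$ are given, $1\le k\le n$, and $\varphi^2\sum_{t,u}c_{tu}^2\le k$.*

We multiply all costs by $\varphi$ and divide $\beta$ by $\varphi$, so that we may suppose $\varphi=1$. We put

$$R=(2n/k)^k .$$

Then $R\ge2^k$. Also $R\ge 2n$, because $\ln R$ is concave in $k$ and the inequality holds for $k=1$ and $k=n$.

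The letter $C$ denotes a positive constant that depends only on $m$ and may change from line to line. The constants $C_1,C_2$ also depend only on $m$, but keep their values. An arithmetic operation, a comparison, an exponential, a logarithm, and a uniform or Gaussian draw each count as one step.

To relate (H) to [5], let the execution costs be uniform on intervals of length $B_{\rm proc}$. Let there be $|U|$ communicating pairs, each of cost at most $B_{\rm com}$. If $|U|B_{\rm com}=O(nB_{\rm proc})$, then $\varphi^2\sum c_{tu}^2=O(n^2/|U|)$. Thus $R$ is polynomial when $|U|=\Omega(n^2)$, and $R=2^{o(n)}$ whenever the average degree tends to infinity.

*Example.* Take three processors and three groups of $\ell$ tasks. Each execution cost is uniform on $[0,1]$, except that the costs of group $i$ on processor $i$ are increased by 24. Tasks in different groups communicate at cost $12/\ell$. For $n=3\ell\ge864$, (H) holds with $k=864$.

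Without its random terms, the cost is multilinear in the distributions of the three groups over the processors. It is therefore minimized with no group split. Then either some group uses its expensive processor or two pairs of groups are separated, so the optimum is at least $24\ell$.

The relaxation of [5] dualizes the constraints $\sum_px_{tp}=1$ in the objective

$$\sum_{t,p}q_{tp}x_{tp}+\sum_{t<u}\sum_pc_{tu}x_{tp}(1-x_{up}).$$

Average the Lagrangean function over two points: $x=0$, and the point that gives each task both of its cheap processors. The multipliers cancel, and the dual value is at most $21\ell$. The duality gap is thus at least $n$.

Fixing one task on a prescribed processor in both points raises the average by at most $25+48=73$. Hence a branch-and-bound tree that uses this bound, and splits the choices of one task at each node, has at least $2^{n/73}$ nodes.

## 3. *A Randomized Procedure for Finding Stable Assignments*

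In this section the execution costs are arbitrary fixed numbers. For later use, the instance may consist of only a subset $V$ of the tasks, and the sum in (2.1) is then over $V$. The following parameters always refer to all $n$ tasks:

$$r_t^2=\frac kn+\sum_{u=1}^nc_{tu}^2,\qquad S=\Big\lceil2\log_2\frac nk\Big\rceil,\qquad \lambda_s=2^{-s}\,\frac nk,\qquad \gamma_t^s=\min\Big(1,\frac{\lambda_s}{r_t^2}\Big).$$

Note that $\sum_tr_t^2\le2k$. We also put

$$w(\zeta)=\min(1,\zeta^{-4/3}),\qquad K(\theta,\mu)=\frac{w(\mu/\theta)}{\theta}=\min\big(\theta^{-1},\ \theta^{1/3}\mu^{-4/3}\big),$$

with $w(0)=1$. For $a,b>0$, let $D(a,b)=\max(a/b,b/a)$.

The procedure computes best responses to a noisy copy of its current assignment $z$. Noise of variance $v_t$ hides an error in $z_t$ at a price $1/v_t$ in relative entropy, but it disturbs the other tasks. We therefore give most of the noise to the tasks that appear close to a tie.

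**Procedure TRIAL.** Start from any assignment $z$, with $v_t=\lambda_0$ and every task *free*. For $s=0,\dots,S$, carry out the following steps, each for all $t\in V$.

1. Put $\theta_t=\big(\lambda_sr_t^2+\sum_{u\in V}c_{tu}^2v_u\big)^{1/2}$.
2. Put $y_t=z_t+\sqrt{v_t}\,g_t$, where the $g_t$ are new independent standard Gaussian vectors in $\mathbb R^m$.
3. Let $z'_t$ select a smallest entry of $h_t(y)$. Let $\nu_t$ be the difference between its two smallest entries, and put $w_t=w(\nu_t/\theta_t)$.
4. If $t$ is free, put $z_t=z'_t$, and *freeze* $t$ with probability $f_t=\min(1,\theta_t/\lambda_s)$. At the moment of freezing, with probability $w_t/2$, replace $z_t$ by a uniformly random processor. A frozen task is never moved again.
5. Put $v_t=\lambda_s\gamma_t^sK(\theta_t,\nu_t)$.

Return $z$.

In the last round $r_t^2\ge k/n\ge\lambda_S$, so $f_t=1$. Every task is thus frozen at the end. The procedure takes $O(n^2\log 2n)$ steps. Let $T(x)$ be the probability that it returns $x$.

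We shall compare the random levels $\theta_t$ with levels that depend only on the margins of $x$.

**LEMMA 3.1.** *For $\mu\in(0,\infty)^V$ and $0\le s\le S$, the system*

$$\tau_t^2=\lambda_s\Big(r_t^2+\sum_{u\in V}c_{tu}^2\,\gamma_u^s\,K(\tau_u,\mu_u)\Big)\qquad(t\in V) \tag{3.1}$$

*has exactly one positive solution $\tau^s(\mu)$. Moreover:*

(i) $D(\tau_t^{s+1},\tau_t^s)\le4$ *for all $t$ and all $s<S$;*

(ii) $\|\ln\tau^s(\mu)-\ln\tau^s(\mu')\|_\infty\le\frac45\|\ln\mu-\ln\mu'\|_\infty$.

PROOF. Suppose that $\ln\theta$ changes by at most $a$ and $\ln\mu$ by at most $b$. Then $\ln K(\theta,\mu)$, being the minimum of two linear functions of these variables, changes by at most $\max(a,(a+4b)/3)$. If each term of a sum of positive terms changes by at most a given factor, so does the sum.

Taking $b=0$, we see that (3.1) is the fixed-point equation of a contraction of ratio $1/2$ in the variable $\ln\tau$, for the norm $\|\cdot\|_\infty$. This gives existence and uniqueness.

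The coefficients of (3.1) change by a factor at most 4 from $s$ to $s+1$. So $d=\max_tD(\tau_t^{s+1},\tau_t^s)$ satisfies $d^2\le4d$, which proves (i). If $a$ and $b$ are the two norms in (ii), then $2a\le\max(a,(a+4b)/3)$, and so $a\le4b/5$. □

Fix a stable assignment $x$ whose margins $\mu_t$ are all positive, and write $\tau^s=\tau^s(\mu)$. The *guided run* is TRIAL with two changes:

- in Step 2, $y_t=x_t+\sqrt{v_t}\,g_t$;
- in Step 4, a task receives the value $z_t=x_t$ at the moment of freezing.

The guided run always returns $x$. It is used only in the analysis. Paying for the displacement of a Gaussian measure is a classical device, found for instance in the proof of the dual Sudakov inequality [14].

In a given round of the guided run, put

$$\rho_t=1+2\|h_t(y)-h_t(x)\|_\infty/\theta_t .$$

The earlier rounds determine $\theta_t$. Given these rounds, each entry of $h_t(y)-h_t(x)$ is a centered Gaussian variable of variance at most $m\theta_t^2$. Hence

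$$\mathbb E[\rho_t^4\mid\text{earlier rounds}]\le C. \tag{3.2}$$

We have $|\nu_t-\mu_t|\le(\rho_t-1)\theta_t$. So $\max(1,\nu_t/\theta_t)$ and $\max(1,\mu_t/\theta_t)$ differ by a factor at most $\rho_t$, and

$$D\big(w_t,\ w(\mu_t/\theta_t)\big)\le\rho_t^2. \tag{3.3}$$

If $z'_t\ne x_t$, a comparison of the entries selected by $z_t'$ and $x_t$ gives $\mu_t+\nu_t\le(\rho_t-1)\theta_t$. Both $w_t$ and $w(\mu_t/\theta_t)$ are then at least $\rho_t^{-2}$. Therefore

$$\mathbf 1[z_t'\ne x_t]\,/\,w_t\le\rho_t^4\,w(\mu_t/\theta_t). \tag{3.4}$$

**LEMMA 3.2.** *Let $\theta_t^s$ be the value of $\theta_t$ in round $s$ of the guided run. Then $\mathbb E\,D(\theta_t^s,\tau_t^s)^4\le C$ for all $t$ and $s$.*

PROOF. Let $E_s=\max_t\mathbb E\,D(\theta_t^s,\tau_t^s)^4$. Since $(\tau_u^0)^2\ge\lambda_0r_u^2\ge1$, we have $K(\tau_u^0,\mu_u)\le1$. Thus $(\tau_t^0)^2$ and $(\theta_t^0)^2$ both lie between $\lambda_0r_t^2$ and $2\lambda_0r_t^2$, and $E_0\le4$.

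By Steps 1 and 5 and (3.1), the ratio $(\theta_t^{s+1}/\tau_t^s)^2$ is a convex combination, with nonrandom coefficients, of $1/2$ and the numbers

$$K(\theta_u^s,\nu_u)/K(\tau_u^s,\mu_u)\qquad(u\in V).$$

Here $\nu_u$, and $\rho_u$ below, refer to round $s$. By (3.3), the number with index $u$ is within a factor $\rho_u^2D(\theta_u^s,\tau_u^s)$ of 1. The function $a\mapsto\max(a,1/a)^2$ is convex. Using (3.2) and the Cauchy–Schwarz inequality, we get

$$\mathbb E\,D(\theta_t^{s+1},\tau_t^s)^4\le\max\Big(4,\ \max_u\mathbb E\big[\rho_u^4D(\theta_u^s,\tau_u^s)^2\big]\Big)\le C\sqrt{E_s}.$$

With Lemma 3.1(i), this gives $E_{s+1}\le C\sqrt{E_s}$. By induction, $E_s\le\max(4,C^2)$. □

Define the following function of the margin vector:

$$Y_t(\mu)=\min\Big(1,\ \sum_{s=0}^S\frac{\tau_t^s\,w(\mu_t/\tau_t^s)}{\lambda_s}\Big).$$

**PROPOSITION 3.3.** *Every stable assignment $x$ with positive margins $\mu$ satisfies*

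$$T(x)\ge\exp\Big(-k-C\sum_{t\in V}Y_t(\mu)\Big).$$

PROOF. The history of a run consists of the vectors $y$, the decisions to freeze, and the resulting values of $z$. Consider the relative entropy of the guided history with respect to the history of TRIAL. Passing to the output cannot increase relative entropy, so this quantity is at least $\ln(1/T(x))$. We bound it from above by the chain rule.

Step 2 contributes

$$\sum_t\frac{\|z_t-x_t\|_2^2}{2v_t}=\sum_t\frac{\mathbf 1[z_t\ne x_t]}{v_t}.$$

In round 0 this is at most $n/\lambda_0=k$. Frozen tasks contribute nothing. Neither do the decisions to freeze, which have the same conditional law in both runs.

We charge the remaining terms as follows. Let $t$ be free at the start of round $s$.

*Case 1. Task $t$ is frozen in round $s$.* We charge minus the logarithm of the probability that TRIAL would give it the value $x_t$. If $z_t'=x_t$, this is at most $-\ln(1-w_t/2)\le w_t$. Otherwise it is $\ln(2m/w_t)\le2m/w_t$.

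*Case 2. Task $t$ stays free.* We charge its contribution to Step 2 of round $s+1$. Here $\theta_t<\lambda_s$, so $r_t^2<\lambda_s$ and $\gamma_t^s=1$. The new variance is $\lambda_sw_t/\theta_t=w_t/f_t$, and the charge is $\mathbf 1[z_t'\ne x_t]f_t/w_t$.

Average over the decision to freeze, and apply (3.3) and (3.4). The charge is at most

$$f_t\Big(w_t+(2m+1)\frac{\mathbf 1[z'_t\ne x_t]}{w_t}\Big)\le(2m+2)\,\rho_t^4\,f_t\,w(\mu_t/\theta_t).$$

By (3.2), the expected total charge to $t$ is at most

$$C\sum_s\mathbb E\big[\mathbf 1[t\text{ is free at the start of round }s]\ f_t^s\ w(\mu_t/\theta_t^s)\big]. \tag{3.5}$$

Since $w\le1$ and $t$ is frozen exactly once, the sum in (3.5) is at most 1. We also have $f_t^s\le\theta_t^s/\lambda_s$ and

$$\theta\,w(\mu/\theta)\le D(\theta,\tau)^{7/3}\,\tau\,w(\mu/\tau).$$

By Lemma 3.2, the same sum is at most $C\sum_s\tau_t^sw(\mu_t/\tau_t^s)/\lambda_s$. So (3.5) is at most $CY_t(\mu)$. □

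## 4. *The Number of Stable Assignments*

We now show that $\sum_tY_t$ is small for all stable assignments at once. Put

$$\alpha_t^s(\mu)=K(\tau_t^s(\mu),\mu_t).$$

A *monomial* with support $I\subseteq V$ is a product $\prod_{t\in I}\alpha_t^{s(t)}$, with exactly one factor for each task of $I$. Each factor may depend on every margin. Nevertheless, a monomial integrates almost as if its factors were separate.

**LEMMA 4.1.** *For a monomial with support $I$, and any positive values of the margins outside $I$,*

$$\int_{(0,\infty)^I}\ \prod_{t\in I}\alpha_t^{s(t)}\ d\mu_I\le20^{|I|}.$$

PROOF. For $t\in I$, let $a_t=\ln\mu_t$ and $b_t=a_t-\ln\tau_t^{s(t)}(\mu)$. The integral equals

$$\int_{\mathbb R^I}\prod_{t\in I}\psi(b_t(a))\,da,\qquad\text{where }\psi(b)=e^bw(e^b).$$

We have $\int_{\mathbb R}\psi=\int_0^\infty w=4$.

By Lemma 3.1(ii), the map $a\mapsto b$ is the identity minus a contraction of ratio $4/5$ for $\|\cdot\|_\infty$. It is therefore a bijection of $\mathbb R^I$, and its inverse is 5-Lipschitz. The inverse sends each cube into a cube of five times the side, so it multiplies Lebesgue measure by at most $5^{|I|}$. The integral is thus at most $5^{|I|}4^{|I|}$. □

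We need to treat instances in which some tasks have been fixed. In Section 6 the fixed values come from the Gibbs distribution, and so depend on the costs of the remaining tasks. The next definition covers this dependence.

A *scenario* consists of the following nonrandom data:

- a set $V$ of tasks and a number $\beta\ge0$;
- a nonnegative function $A$, not identically zero, on the assignments $\xi$ of all $n$ tasks;
- vectors $b_t(\xi)\in\mathbb R^m$, for $t\in V$ and all $\xi$.

A scenario generates an instance as follows. Draw $(q_t)_{t\in V}$ as in (H). Then draw $\xi$ with probability proportional to

$$A(\xi)\exp\Big(-\beta\sum_{t\in V}q_t\cdot\xi_t\Big).$$

The instance has task set $V$, execution costs $q_t+b_t(\xi)$, and the given matrices $M_{tu}$. The original problem is the scenario with all the tasks and $b=0$. In every scenario all margins are positive with probability one.

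For a nonnegative measurable function $f$ of the margin vector, put

$$\langle f\rangle=\mathbb E\sum_{x\text{ stable}}f(\mu(x)).$$

Let $N^*$ be the supremum of $\langle1\rangle$ over all scenarios. The instance with no task has one stable assignment, so $1\le N^*\le m^n$.

**LEMMA 4.2.** *In every scenario, a monomial $P$ with support $I$ satisfies $\langle P\rangle\le(20m^2)^{|I|}N^*$.*

PROOF. The law of $\xi$ given $q$ is at most the sum of its conditional laws given $\xi_I=\sigma'$. Here $\sigma'$ runs over the restrictions to $I$ of the assignments in the support of $A$. Each of these conditional laws is proportional to

$$A(\xi)\,\mathbf 1[\xi_I=\sigma']\exp\Big(-\beta\sum_{t\in V\setminus I}q_t\cdot\xi_t\Big),$$

and so does not depend on $(q_t)_{t\in I}$. Split the sum over $x$ according to $x_I=\sigma$. There are at most $m^{2|I|}$ pairs $(\sigma,\sigma')$, and it suffices to bound the contribution of each by $20^{|I|}N^*$.

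Fix $\xi$ and $x$, and let $p(t)$ be the processor selected by $\sigma_t$. As in the isolation arguments of [3], condition on all costs except the $q_{t,p(t)}$ with $t\in I$. This determines the stability and the margins of the tasks in $V\setminus I$. For $t\in I$, the number

$$\min_{p\ne p(t)}h_{tp}(x)-h_{t,p(t)}(x)$$

is a constant minus $q_{t,p(t)}$. Task $t$ is stable exactly when this number is nonnegative, and the number is then $\mu_t$. These $|I|$ numbers have joint density at most 1. By Lemma 4.1, the conditional expectation of $\mathbf 1[x\text{ stable}]P(\mu(x))$ is at most

$$20^{|I|}\ \mathbf 1[\text{every task of }V\setminus I\text{ is stable in }x].$$

Sum this indicator over the $x$ with $x_I=\sigma$, and average over $\xi$ and the costs. The result is the expected number of stable assignments in the scenario with task set $V\setminus I$, function $A(\xi)\mathbf 1[\xi_I=\sigma']$, and vectors $b_t(\xi)+\sum_{u\in I}M_{tu}\sigma_u$. It is at most $N^*$. □

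Put $H=120m^2$ and $\eta=H^{-2}$, and define

$$\Phi(\mu)=\prod_{t\in V}\big(1+\eta Y_t(\mu)\big).$$

For a stable assignment $x$ we write $\Phi(x)$ for $\Phi(\mu(x))$. Note that $\Phi\ge1$.

**LEMMA 4.3.** *In every scenario, $\langle\Phi\rangle\le R^{12}N^*$.*

PROOF. By (3.1),

$$Y_t\le\sum_s\alpha_t^s\Big(r_t^2+\sum_{u\in V}c_{tu}^2\gamma_u^s\alpha_u^s\Big).$$

Since $\alpha_u^s\le1/\tau_u^s\le1/(r_u\sqrt{\lambda_s})$, we have

$$\gamma_u^s\alpha_u^s\le\frac{a_u^s}{r_u^2},\qquad\text{where }a_u^s=\min\Big(\frac{r_u}{\sqrt{\lambda_s}},\frac{\sqrt{\lambda_s}}{r_u}\Big).$$

Summing two geometric series gives $\sum_sa_u^s\le7$. Let $e_{tu}=c_{tu}^2/r_u^2$, so that $\sum_te_{tu}\le1$. For every $I\subseteq V$ we obtain

$$Y_t\le\sum_s\alpha_t^s\Big(r_t^2+\sum_{u\in I}e_{tu}a_u^s+\sum_{u\in V\setminus(I\cup\{t\})}c_{tu}^2\alpha_u^s\Big). \tag{4.1}$$

We multiply the factors of $\Phi$ one at a time. At each stage we bound the partial product by a linear combination of monomials with constant nonnegative coefficients. Let $W$ be the set of tasks whose factors have not yet been used. Give a monomial with support $I$ the *value*

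$$\operatorname{val}_W(I)=\prod_{u\in I}\Big(20m^2\cdot2^{\mathbf 1[u\in W]}\exp\sum_{t\in W}e_{tu}\Big),$$

and give a combination the corresponding weighted sum of values. Each factor in this product is at most $H$. At the start, $W=V$ and the combination is the constant 1, of value 1.

Choose $t\in W$ and put $W'=W\setminus\{t\}$. Let $P$ be a monomial of the current combination, with support $I$.

*Case 1. $t\in I$.* Use $(1+\eta Y_t)P\le2P$. The new value is $2\operatorname{val}_{W'}(I)\le\operatorname{val}_W(I)$.

*Case 2. $t\notin I$.* Use (4.1) with this set $I$. No task receives two factors, so $(1+\eta Y_t)P$ is bounded by a combination of monomials. Its value is at most

$$\operatorname{val}_{W'}(I)\Big[1+\eta H\Big((S+1)r_t^2+7\sum_{u\in I}e_{tu}\Big)+\eta H^2(S+1)r_t^2\Big].$$

By the choice of $\eta$, this is at most

$$\operatorname{val}_{W'}(I)\exp\Big(2(S+1)r_t^2+\sum_{u\in I}e_{tu}\Big)=\operatorname{val}_W(I)\,e^{2(S+1)r_t^2}.$$

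When $W$ is empty, $\Phi$ is therefore bounded by a combination of value at most $e^{4k(S+1)}$. This is at most $R^{12}$, because $S+1\le2\log_2(2n/k)$. At that stage a monomial has value $(20m^2)^{|I|}$, and Lemma 4.2 completes the proof. □

As in [6], we count solutions by observing that the probabilities with which a procedure returns them add up to at most 1.

**THEOREM 4.4.** *Assume* (H)*, with $m$ fixed. Symmetry is not required. The following statements hold for the original problem and, more generally, in every scenario.*

(i) *$\langle\Phi\rangle\le R^{C_2}$. In particular, the expected number of stable assignments is at most $(2n/k)^{C_2k}$.*

(ii) *For $0<\delta<1$, a randomized algorithm produces a list of stable assignments in time $(R/\delta)^C$. With probability at least $1-\delta$, over the instance and the choices of the algorithm, the list contains every stable assignment.*

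PROOF. Since $\ln(1+\eta Y_t)\ge\eta Y_t/2$, Proposition 3.3 gives a constant $C_1$ such that

$$T(x)\ge e^{-k}\,\Phi(x)^{-C_1} \tag{4.2}$$

for every stable $x$ with positive margins. So, with probability one, at most $e^k(2R^{12})^{C_1}$ stable assignments have $\Phi\le2R^{12}$. By Lemma 4.3, the expected number of the others is at most $N^*/2$. Taking the supremum over all scenarios, we get

$$N^*\le e^k(2R^{12})^{C_1}+N^*/2 .$$

Since $N^*$ is finite, $N^*\le R^C$. Lemma 4.3 now gives (i).

For (ii), let $L=2R^{C_2}/\delta$. By Markov's inequality, $\sum_{x\text{ stable}}\Phi(x)\le L$ with probability at least $1-\delta/2$. In that case there are at most $L$ stable assignments, and each has $T(x)\ge e^{-k}L^{-C_1}$. Run TRIAL independently $\lceil e^kL^{C_1}\ln(2L/\delta)\rceil$ times, and keep the distinct stable outputs. The probability of missing a stable assignment is then at most $\delta/2$. □

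*Example (continued).* Take $\delta=1/n$. With probability at least $1-1/n$, all local optima are listed in polynomial time, and the cheapest of them is the optimal assignment. The branch-and-bound tree of Section 2 is exponential for every value of the random terms.

The order of the exponent in (i) is best possible, already for the problem of [5].

**PROPOSITION 4.5.** *Let $k\ge4$ and $n\ge10^6k$. There is a task allocation problem with two processors and nonnegative costs that satisfies* (H) *and has at least $R^{1/32}$ local optima in expectation.*

PROOF. Consider a block of $\ell\ge4$ tasks in which all pairs communicate at cost $2/\ell$. It contributes at most 4 to $\sum c_{tu}^2$. Let $q_{t1}$ be uniform on $[0,4]$ and $q_{t2}$ uniform on $[3/2,5/2]$. Their difference is symmetric, with density $1/4$ on $[-3/2,3/2]$.

If $i$ of the other tasks use processor 1, then task $t$ prefers processor 1 when $q_{t1}-q_{t2}\le2(2i-\ell+1)/\ell$. This has probability $(i+\frac12)/\ell$, provided that $|2i-\ell+1|\le3\ell/4$.

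For $\ell/4\le j\le3\ell/4$, the expected number of stable assignments with $j$ tasks on processor 1 is therefore

$$\binom\ell j\Big(\frac{j-\frac12}\ell\Big)^j\Big(\frac{\ell-j-\frac12}\ell\Big)^{\ell-j}\ \ge\ \frac14\binom\ell j\Big(\frac j\ell\Big)^j\Big(1-\frac j\ell\Big)^{\ell-j}\ \ge\ \frac1{4\sqrt{2\ell}} .$$

We have used Bernoulli's inequality and the usual Stirling bound for binomial coefficients. There are at least $\ell/4$ such values of $j$. So the block has at least $\sqrt\ell/23$ stable assignments in expectation.

Take $\lfloor k/4\rfloor\ge k/8$ independent blocks of size $\ell=\lceil2n/k\rceil$, and complete the instance with tasks that do not communicate. Since $\sqrt\ell/23\ge\ell^{1/4}$, the expected number of stable assignments is at least $\ell^{k/32}\ge R^{1/32}$. □

## 5. *Approximate Value of the Partition Function*

From now on the instance is symmetric. A typical assignment under the Gibbs distribution need not be stable, but it can be made stable by a further perturbation of the execution costs. Gumbel perturbations are a known tool for partition functions [10], and their relation to Besag's pseudolikelihood [4] is also known [18]. Theorem 4.4 allows us to turn this relation into an efficient estimator.

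**LEMMA 5.1.** *Let a symmetric instance be generated by a scenario, and let $Z$ be its partition function at a fixed $\beta>0$. For $0<\delta<1$, a number $\hat Z$ can be computed in time $(R/\delta)^C$ such that*

$$Z/16\le\hat Z\le8Z$$

*with probability at least $1-\delta$, over the instance and the choices of the algorithm. The algorithm needs the instance but not the scenario.*

PROOF. Let $\Gamma_{tp}$ be independent variables with the Gumbel distribution function $\exp(-e^{-a})$. The *perturbed instance* is obtained by subtracting $\Gamma_{tp}/\beta$ from each execution cost.

For a fixed vector $h$, the index that minimizes $h_p-\Gamma_{tp}/\beta$ equals $p$ with probability proportional to $e^{-\beta h_p}$. So, given the unperturbed instance, an assignment $x$ is stable in the perturbed instance with probability

$$P(x)=\prod_{t\in V}\frac{e^{-\beta h_t(x)\cdot x_t}}{\sum_pe^{-\beta h_{tp}(x)}}=\prod_{t\in V}\pi\big(x_t\mid x_{V\setminus\{t\}}\big).$$

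The first product shows that $P(x)$ is easy to compute.

Let $\Lambda$ be the expectation, over $\Gamma$ alone, of $\sum_{x\text{ stable}}\Phi(x)$ in the perturbed instance. For fixed $\Gamma$, the perturbed instance is generated by a scenario, because the perturbation can be included in the vectors $b_t$. Hence $\mathbb E\Lambda\le R^{C_2}$. With probability at least $1-\delta/2$,

$$\Lambda\le\Lambda_0:=2R^{C_2}/\delta .$$

Fix an instance with this property. Since $\Phi\ge1$, we have $\sum_xP(x)\le\Lambda_0$.

By the chain rule for entropy, the entropy of $\pi$ is at least the sum over $t$ of the entropy of $x_t$ given all the other coordinates. This is an inequality of Han [9], and it says that $\mathbb E_\pi\ln(\pi/P)\le0$. Writing $\ln^+=\max(0,\ln)$ and using Jensen's inequality, we get

$$\mathbb E_\pi\ln^+\frac\pi P\ \le\ \mathbb E_\pi\ln^+\frac P\pi\ \le\ \ln\Big(1+\sum_xP(x)\Big)\ \le\ \ln(1+\Lambda_0).$$

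Put $J=(1+\Lambda_0)^2$. By Markov's inequality, the set $G=\{x:\pi(x)\le JP(x)\}$ satisfies $\pi(G)\ge1/2$.

Put $L=4J\Lambda_0$ and $Q=\lceil e^kL^{C_1}\rceil$. One *experiment* draws $\Gamma$, runs TRIAL $Q$ times on the perturbed instance, and lists the distinct outputs that are stable for that instance. It returns

$$X=\sum_{x\text{ listed}}\frac{e^{-\beta F(x)}}{P(x)},$$

where $F$ and $P$ refer to the unperturbed instance. An assignment $x$ is listed with probability at most $P(x)$, so $\mathbb EX\le Z$.

Let $X'$ be the part of this sum that comes from assignments in $G$ with $\Phi(x)\le L$ in the perturbed instance. Then $0\le X'\le JQZ$.

The sum of $e^{-\beta F(x)}/P(x)$ over all stable assignments in $G$ has expectation $\pi(G)Z\ge Z/2$. Those with $\Phi(x)>L$ contribute at most $JZ\Lambda_0/L=Z/4$ to this expectation. Given $\Gamma$, each of the others is listed with probability at least $1-1/e$, by (4.2). Therefore $\mathbb EX'\ge Z/8$.

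Average $\lceil256JQ\rceil$ independent experiments. By Markov's inequality, the average exceeds $8Z$ with probability at most $1/8$. We have $X\ge X'$ and $\operatorname{Var}X'\le JQZ\,\mathbb EX'$. By Chebyshev's inequality, the average is below $Z/16$ with probability at most $1/8$.

Let $\hat Z$ be the median of $O(\log(2/\delta))$ independent averages. It lies in the required interval except with probability $\delta/2$. □

## 6. *The Sampling Algorithm*

We improve the constant factor by the random walk of Sinclair and Jerrum [15]. Their method assumes good estimates for all partial assignments. Ours are good only for typical ones, so we must check that the walk is unlikely to meet a wrong estimate.

We use the following form of the mixing bound of [15]. Let a reversible Markov chain have stationary law $\omega$, holding probabilities at least $1/2$, and conductance at least $\chi$. After $j$ steps from a state $o$, its total variation distance from $\omega$ is at most $\omega(o)^{-1/2}(1-\chi^2/2)^j$.

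**THEOREM 6.1.** *Assume* (H)*, with $m$ fixed, and let the instance be symmetric. Let $\beta>0$ be any number chosen independently of the execution costs, and let $0<\varepsilon<1$. Each of the following can be done in time $(R/\varepsilon)^C$, where $C$ does not depend on $\beta$.*

(i) *Draw an assignment whose law $\tilde\pi$, given the costs $q$, satisfies $\mathbb E_q\|\tilde\pi-\pi\|_{\rm TV}\le\varepsilon$.*

(ii) *Compute a number $\tilde Z$ such that $|\tilde Z-Z|\le\varepsilon Z$ with probability at least $1-\varepsilon$, over the costs and the choices of the algorithm.*

PROOF. Consider the tree whose nodes at depth $j$ are the assignments $\sigma$ of tasks $1,\dots,j$. Let $Z_\sigma$ be the sum of $e^{-\beta F(x)}$ over the complete assignments that extend $\sigma$, and let $\pi(\sigma)=Z_\sigma/Z$.

Up to a known factor, $Z_\sigma$ is the partition function of the instance on tasks $j+1,\dots,n$ with execution costs $q_t+\sum_{u\le j}M_{tu}\sigma_u$. Let $\hat Z_\sigma$ be the estimate given by the algorithm of Lemma 5.1, with a value of $\delta$ chosen below. At a leaf we use the exact value. An estimate is computed when it is first needed and is then stored. For the analysis we regard all estimates as drawn in advance.

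Call $\sigma$ *wrong* if $\hat Z_\sigma\notin[Z_\sigma/16,8Z_\sigma]$. Call it *faulty* if it or one of its children is wrong.

Draw $\xi$ from $\pi$, and let $\sigma$ be its restriction to the first $j$ tasks. Given $q_1,\dots,q_j$, the instance at $\sigma$ is generated by the scenario

$$V=\{j+1,\dots,n\},\qquad A(\xi)=\exp\Big(-\beta F(\xi)+\beta\sum_{t>j}q_t\cdot\xi_t\Big),\qquad b_t(\xi)=\sum_{u\le j}M_{tu}\xi_u .$$

Indeed, the costs $q_t$ with $t>j$ cancel in $A$. The same argument applies to the child of $\sigma$ that puts task $j+1$ on a prescribed processor. We condition on $q_{j+1}$ as well, replace $j$ by $j+1$ in these formulas, and use the prescribed value instead of $\xi_{j+1}$ in $b_t$. Lemma 5.1 therefore gives

$$\mathbb E\sum_{\sigma\text{ faulty}}\pi(\sigma)\le(n+1)(m+1)\,\delta . \tag{6.1}$$

Give the edge from $\sigma$ to its parent the weight $\hat Z_\sigma$. The walk starts at the root. At each step it stays in place with probability $1/2$, and otherwise crosses an incident edge chosen in proportion to its weight. If all incident weights vanish, it stays in place.

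The *corrected walk* is defined in the same way, after each $\hat Z_\sigma$ has been replaced by the nearest point of $[Z_\sigma/16,8Z_\sigma]$. The two walks can be coupled to agree until the corrected walk visits a faulty node.

We first study the corrected walk, with the costs and the estimates fixed. Its stationary law $\omega$ is proportional to the weighted degree $d(\sigma)$, and

$$Z_\sigma/16\le d(\sigma)\le16Z_\sigma .$$

The degrees add up to at most $16(n+1)Z$. So the root and the set of leaves each have stationary probability at least $1/(256(n+1))$. On the leaves, $\omega$ is exactly proportional to $\pi$, and

$$Z=d(\text{root})\,\frac{\omega(\text{leaves})}{\omega(\text{root})}. \tag{6.2}$$

The degrees in the subtree of a node $\sigma$ other than the root add up to at most $16(n+1)Z_\sigma$, while the edge above $\sigma$ has weight at least $Z_\sigma/16$. A set of nodes that avoids the root is covered by the subtrees of those of its members that have no ancestor in the set. The edges above these members leave the set. Hence the weight of the boundary of the set is at least its total degree divided by $256(n+1)$.

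One side of every cut avoids the root, so the conductance is $\Omega(1/n)$. The corrected walk is therefore within distance $\varepsilon'$ of $\omega$ after $O(n^2\log(2n/\varepsilon'))$ steps.

For (i), run $O(n\log(2/\varepsilon))$ independent walks of this length, and return the first final position that is a leaf. If there is none, return any assignment. For (ii), estimate the two probabilities in (6.2) from the final positions of $O(n^2\varepsilon^{-2}\log(2/\varepsilon))$ independent walks. Take $\varepsilon'=(\varepsilon/2n)^C$. With corrected walks, the distance in (i) is then at most $\varepsilon/2$. By Hoeffding's inequality, so is the failure probability in (ii). The total number $N$ of positions visited is at most $(2n/\varepsilon)^C$, and does not depend on $\delta$.

It remains to bound the probability that the coupling fails. The initial law of a corrected walk is at most $\omega/\omega(\text{root})$, and by stationarity so is its law at every later time. At any given time it is thus at $\sigma$ with probability at most

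$$d(\sigma)/d(\text{root})\le256\,\pi(\sigma).$$

By (6.1), the probability that some corrected walk visits a faulty node, averaged over the costs and the estimates, is at most $256N(n+1)(m+1)\delta$. Choose $\delta$ so that this equals $\varepsilon/2$. Outside this event the actual walks, and the value of $d(\text{root})$, coincide with the corrected ones. This proves the accuracy claimed in (i) and (ii).

At most $(m+1)N$ estimates are computed, each in time $(R/\delta)^C$. Since $R\ge2n$, the total time is $(R/\varepsilon)^C$. □

## 7. *Concluding Remarks*

For a fixed number of processors and random execution costs, the single quantity $\varphi^2\sum c_{tu}^2$ bounds the number of local optima, the time to list them, and the time to sample at any temperature. Neither the signs of the interactions nor the duality gap enters these bounds.

The randomness cannot be dropped, since any instance can be scaled to make $\sum c_{tu}^2$ small. Nor can polynomial time be expected when $k=n^a$ for a fixed $a>0$. Take an NP-hard instance with three processors, $\ell$ tasks, integer execution costs, and unit communication costs [7]. Multiply its costs by $\ell+1$, and add uniform terms from $[0,1]$ to the execution costs. An optimum of the new instance is optimal for the old one. Polynomially many tasks without communication can then be added to obtain $\sum c_{tu}^2\le n^a$. A polynomial algorithm for this range would thus put NP in BPP.

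The results have limits. The listing algorithm does not certify that its list is complete, whereas the method of [5] certifies its optimum. The constants in our exponents are large and depend on $m$, so the theorems do not account for the running times observed in [5] on small sparse graphs. We do not know whether a complete list can be certified within the same time bound.
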